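\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ii}{\mathrm{i}}

\title{Testing for Treatment Effect Heterogeneity:\\ A One-Dimensional Proof of the Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{rc} tests for treatment effect heterogeneity by comparing the squared moduli of two empirical characteristic functions. This paper gives a short proof of the limit theorem behind that test. Pairing the empirical characteristic function with an independent Gaussian sequence reduces the theorem to the central limit theorem for real random variables. No tightness argument, eigenfunction expansion or error estimate is needed. The assumptions, rate and limit are those of the original. Its printed centering contains an algebraic error, which I correct, and I determine exactly when the printed statement holds. Under additional conditions, the same device gives the companion limit theorem for regression residuals.
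\end{abstract}

\section{Introduction}

A basic question in program evaluation is whether a treatment has the same effect on everyone. If it does, the treated and control outcome distributions differ by a shift, whose unknown size is a nuisance parameter. \citet{rc}, henceforth RC, removes this parameter by noting that a shift leaves the modulus of a characteristic function unchanged. The main theorem of that paper, Theorem 3.2, gives the limit law of the resulting statistic for arbitrary outcome distributions. Its Corollary 3.3 gives the null distribution.

This paper proves both results from the one-dimensional central limit theorem. The only difficulty is to find the limit law of $\norm{S_m}^2$, where $S_m$ is a normalized sum of independent random functions. I pair $S_m$ with an independent standard normal sequence $g$ and examine the real variable $g\cdot S_m$ in two ways. Given the data, it is exactly normal with variance $\norm{S_m}^2$, so its characteristic function yields the Laplace transform of $\norm{S_m}^2$. Given $g$, it is a normalized sum of i.i.d.\ real variables, so that characteristic function converges.

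The printed statements need a correction. RC's proof drops the factor $2$ from the cross term of a square, which changes the centering in the theorem. A factor $2$ is also missing from the limit in the corollary. I prove the corrected statements with no added assumption, and I prove the printed statements in every case in which they are true.

Earlier arguments need more machinery. Following \citet{meintanis} and \citet{chen}, RC invokes the central limit theorem in Hilbert space \citep[Section 1.8]{vw}, and for the corollary a version for function-valued $U$-statistics. The Hilbert-space theorem settles the question at once, but its own proof requires tightness. One can instead diagonalize a degenerate $V$-statistic \citep[Section 6.4]{serfling} or use general results on integral functionals \citep{ck}. The work closest in aim is \citet{fr}, which simplifies the analysis of kernel tests by starting from scalar limit theorems. It still uses the spectral theorem and a tightness condition. These routes all approximate the statistic and control the error uniformly in the sample size. Lindeberg's replacement method trades that step for Taylor estimates in Hilbert space. The proof below needs neither step, because it establishes convergence of the norm only, which is all that the theorem asks for.

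The ingredients are classical. Writing $e^{-\norm{x}^2}$ as a Gaussian average appears in \citet{schoenberg} and is known in physics as the Hubbard--Stratonovich transformation. As I recall, auxiliary normal sequences also serve this purpose in work on rates of Gaussian approximation in Hilbert space, such as that of \citet{nc}. Conditioning a bilinear form in two ways is how \citet{dy} obtain identities in law for Gaussian quadratic functionals. Identifying a limit through one convenient choice of summands is the invariance principle of \citet{ek}. The passage to a normal limit by expanding a square is standard \citep[see][]{beh}. My contribution is to combine these ideas into a direct proof.

Section 2 fixes the notation, Section 3 states the results, and Section 4 concludes. The whole proof of the main theorem is in Appendices \ref{app:lemma} and \ref{app:main}.

\section{Setup}

Unit $j=1,\dots,n$ has real potential outcomes $Y_j(0)$ and $Y_j(1)$, treatment status $D_j\in\{0,1\}$, and observed outcome $Y_j=Y_j(D_j)$. Group $d$ consists of the $n_d$ units with $D_j=d$. Write $N=n_0n_1/n$, and let $\rightsquigarrow$ denote convergence in distribution. The following conditions are RC's Assumptions 2.1, 2.2, 3.1 and 3.2.

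\begin{assumption}[Design]\label{a:design}
The pairs $(Y_j(0),Y_j(1))$ are i.i.d., and they are jointly independent of $(D_1,\dots,D_n)$. Moreover, $n_1/n\to\pi_1\in(0,1)$ in probability.
\end{assumption}

\begin{assumption}[Weight]\label{a:weight}
The function $w\geq0$ is measurable and even, with $0<\int_{\mathbb R}w(t)\,dt<\infty$.
\end{assumption}

Put $\pi_0=1-\pi_1$. The probability that a group is empty tends to zero, and all statistics may be set to zero on that event. The hypothesis of interest is
\[
H_0^{\mathrm{nocov}}:\quad Y(1)\overset{d}{=}Y(0)+\tau\quad\text{for some }\tau\in\mathbb R.
\]

Let $\mathcal H$ be the space of complex functions that are square integrable against $w$. It is a separable \emph{real} Hilbert space under
\[
\langle f_1,f_2\rangle=\Real\int_{\mathbb R}f_1(t)\overline{f_2(t)}\,w(t)\,dt,
\]
and its norm is written $\norm{\cdot}$.

\section{Limit laws for tests based on the characteristic function}

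\subsection{The no-covariates case}

Let $\varphi_d(t)=\EX e^{\ii tY(d)}$ and $\varphi_{n,d}(t)=n_d^{-1}\sum_{j:D_j=d}e^{\ii tY_j}$. The test statistic and its population value are
\[
L_{n,w}=\norm{\varphi_{n,1}}^2-\norm{\varphi_{n,0}}^2,
\qquad
L_w=\norm{\varphi_1}^2-\norm{\varphi_0}^2 .
\]
Under $H_0^{\mathrm{nocov}}$ one has $|\varphi_1|=|\varphi_0|$, and so $L_w=0$. Define also
\[
A_n=\langle\varphi_1,\varphi_{n,1}\rangle-\langle\varphi_0,\varphi_{n,0}\rangle ,
\]
which is the quantity that RC writes as $\int\Delta_n^2(t)w(t)\,dt$. Expanding two squares gives
\begin{equation}\label{eq:square}
R_n:=L_{n,w}-(2A_n-L_w)=\norm{\varphi_{n,1}-\varphi_1}^2-\norm{\varphi_{n,0}-\varphi_0}^2 .
\end{equation}

\subsection{Asymptotic behavior}

Let $Z_0$ and $Z_1$ be independent centered complex Gaussian processes with
\begin{equation}\label{eq:kernels}
\begin{aligned}
\EX[Z_d(s)\overline{Z_d(t)}]&=\varphi_d(s-t)-\varphi_d(s)\varphi_d(-t),\\
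\EX[Z_d(s)Z_d(t)]&=\varphi_d(s+t)-\varphi_d(s)\varphi_d(t).
\end{aligned}
\end{equation}
As usual, take measurable versions. These are Gaussian elements of $\mathcal H$, since $\EX\norm{Z_d}^2\leq\int w<\infty$.

\begin{theorem}[RC's Theorem 3.2, with corrected centering]\label{thm:main}
Under Assumptions \ref{a:design} and \ref{a:weight},
\[
N\,\bigl[L_{n,w}-(2A_n-L_w)\bigr]\rightsquigarrow
\int_{\mathbb R}\bigl[\pi_0|Z_1(t)|^2-\pi_1|Z_0(t)|^2\bigr]w(t)\,dt .
\]
\end{theorem}
\begin{proof}
Given in Appendices \ref{app:lemma} and \ref{app:main}.
\end{proof}

To describe the statistic without a random centering, set
\begin{gather*}
\psi_d(y,t)=\Real[\varphi_d(t)]\cos(ty)+\Imag[\varphi_d(t)]\sin(ty),
\qquad a_d(y)=\int_{\mathbb R}\psi_d(y,t)w(t)\,dt,\\
\sigma^2=\pi_0\Var a_1(Y(1))+\pi_1\Var a_0(Y(0)).
\end{gather*}
Let $\zeta_0$ and $\zeta_1$ be independent centered Gaussian processes, where $\zeta_d$ has the covariance kernel of $\psi_d(Y(d),\cdot)$.

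\begin{corollary}[RC's Corollary 3.3, with corrected scale]\label{cor:null}
Under Assumptions \ref{a:design} and \ref{a:weight}, $\sqrt N(L_{n,w}-L_w)\rightsquigarrow\mathcal N(0,4\sigma^2)$. In particular, under $H_0^{\mathrm{nocov}}$,
\begin{equation}\label{eq:null}
\sqrt N\,L_{n,w}\rightsquigarrow 2\int_{\mathbb R}\bigl[\pi_0^{1/2}\zeta_1(t)-\pi_1^{1/2}\zeta_0(t)\bigr]w(t)\,dt .
\end{equation}
\end{corollary}
\begin{proof}
Given in Appendix \ref{app:cor}.
\end{proof}

The variance $4\sigma^2$ agrees with the one that RC's Lemma A.3 obtains for stable weights by a $U$-statistic argument. The main text of RC, however, centers the theorem at $A_n$ and omits the factor $2$ in \eqref{eq:null}. The next result shows that the corrections cannot be avoided.

\begin{prop}\label{prop:printed}
Let Assumptions \ref{a:design} and \ref{a:weight} hold. If $\sigma=0$, RC's Theorem 3.2 and Corollary 3.3 hold as printed. If $\sigma>0$, then $N|L_{n,w}-A_n|\to\infty$ in probability, and \eqref{eq:null} is false without the factor $2$.
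\end{prop}
\begin{proof}
Given in Appendix \ref{app:cor}.
\end{proof}

The case $\sigma>0$ occurs even under the null hypothesis. If $Y(0)$ is standard normal, $Y(1)=Y(0)+\tau$, and $w$ is the standard normal density, then $a_0(y)=2^{-1/2}e^{-y^2/4}$, so $a_0(Y(0))$ has positive variance.

The proofs of these three results use neither the evenness of $w$ nor the dimension of the outcome. They cover outcomes in $\mathbb R^p$ once $ty$ is read as an inner product.

\subsection{The covariates case}

This subsection is a supplement on which nothing above depends. Given a covariate $X$, put $\mu_d(x)=\EX[Y(d)\mid X=x]$ and $\varepsilon(d)=Y(d)-\mu_d(X)$. RC tests $H_0:\varepsilon(1)\overset{d}{=}\varepsilon(0)$ with
\[
\mathcal D_{n,w}=\norm{\widehat\varphi_1-\widehat\varphi_0}^2,
\]
where $\widehat\varphi_d$ is the empirical characteristic function of the Nadaraya--Watson residuals in group $d$. Under $H_0$, let $\varepsilon$ have the common error law, let $\varphi$ be its characteristic function, and put
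\[
\eta(t)=e^{\ii t\varepsilon}-\varphi(t)-\ii t\varphi(t)\varepsilon .
\]
RC's Theorem 3.5, adapted from \citet{rivas}, asserts that $N\mathcal D_{n,w}\rightsquigarrow\norm{Z^{\mathrm{cv}}}^2$, where $Z^{\mathrm{cv}}$ is centered Gaussian with the covariance of $\Real\eta+\Imag\eta$.

That assertion needs more hypotheses than RC lists. For example, if $\varepsilon$ is a fair random sign, then $Z^{\mathrm{cv}}(t)$ is a standard normal multiple of $\sin t-t\cos t$. Its norm is infinite for the Cauchy weight, which RC allows. I prove the assertion only under the following sufficient conditions.

\begin{assumption}[Regression]\label{a:reg}
The triples $(Y_j(0),Y_j(1),X_j)$ are i.i.d.\ and jointly independent of the assignments. Each $\varepsilon(d)$ has finite variance and is independent of $X$, and $\int t^4w(t)\,dt<\infty$. The covariate takes values in $[0,1]$, where it has a positive Lipschitz density $f$, and each $\mu_d$ is Lipschitz. The kernel $K$ is a bounded even density supported in $[-1,1]$. Each group uses a nonrandom bandwidth $h$ with $nh^2\to\infty$ and $nh^4\to0$.
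\end{assumption}

\begin{theorem}\label{thm:cov}
Under $H_0$ and Assumptions \ref{a:design}--\ref{a:reg}, $N\mathcal D_{n,w}\rightsquigarrow\norm{Z^{\mathrm{cv}}}^2$.
\end{theorem}
\begin{proof}
Given in Appendix \ref{app:cov}.
\end{proof}

The proof starts from the same Taylor expansion as RC and \citet{rivas}. It replaces the imported uniform rates and kernel expansions by conditional moment bounds, in the spirit of \citet{msw}.

\section{Conclusion}

The limit theorem for $L_{n,w}$ follows from the expansion of a square, a Gaussian average and the one-dimensional central limit theorem. It places no restriction on the outcome distributions. Once the cross term is restored, the null limit is $\mathcal N(0,4\sigma^2)$ for every admissible weight.

\appendix
\section{Proofs}

Besides Fubini's theorem, bounded convergence and Slutsky's lemma, the main proof uses three textbook facts about real random variables \citep[see][]{feller}.
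\begin{enumerate}
\item[(F1)] If $U_1,U_2,\dots$ are i.i.d.\ with mean $0$ and variance $v\in[0,\infty)$, then $m^{-1/2}\sum_{j\leq m}U_j\rightsquigarrow\mathcal N(0,v)$.
\item[(F2)] If $Q_m,Q\geq0$ and $\EX e^{-sQ_m}\to\EX e^{-sQ}$ for every $s>0$, then $Q_m\rightsquigarrow Q$.
\item[(F3)] If $g_1,g_2,\dots$ are i.i.d.\ standard normal and $\sum_kx_k^2<\infty$, then $\sum_kg_kx_k$ converges almost surely and has law $\mathcal N(0,\sum_kx_k^2)$.
\end{enumerate}

\subsection{An auxiliary lemma}\label{app:lemma}

\begin{lemma}\label{lem}
Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d.\ centered elements of $\mathcal H$ with $\EX\norm{\xi}^2<\infty$, and let $S_m=m^{-1/2}\sum_{j\leq m}\xi_j$. If $Z$ is a centered Gaussian element with the same covariance as $\xi$, then $\norm{S_m}^2\rightsquigarrow\norm{Z}^2$.
\end{lemma}

\begin{proof}
Fix any orthonormal basis $(e_k)$ of $\mathcal H$. Let $g=(g_k)$ be i.i.d.\ standard normal and independent of everything else, and write $g\cdot x=\sum_kg_k\langle x,e_k\rangle$.

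First condition on the summands. By (F3), $g\cdot S_m$ is then $\mathcal N(0,\norm{S_m}^2)$, so for $s>0$
\begin{equation}\label{eq:linear}
\EX e^{-s\norm{S_m}^2}=\EX e^{\ii\sqrt{2s}\,g\cdot S_m}.
\end{equation}

Now condition on $g$, which makes the real variables $g\cdot\xi_j$ i.i.d. The series defining $g\cdot\xi$ converges in unconditional mean square, because its terms are orthogonal and their second moments sum to $\EX\norm{\xi}^2$. Its conditional mean is therefore $0$, and its conditional variance is the almost surely finite variable
\begin{equation}\label{eq:v}
v=\lim_{r\to\infty}\sum_{k,l\leq r}g_kg_l\,\EX\bigl[\langle\xi,e_k\rangle\langle\xi,e_l\rangle\bigr]
\qquad\text{(limit in $L^1$)}.
\end{equation}
By (F1), for almost every $g$ the conditional law of $g\cdot S_m=m^{-1/2}\sum_{j\leq m}g\cdot\xi_j$ tends to $\mathcal N(0,v)$. Bounded convergence in \eqref{eq:linear} gives
\begin{equation}\label{eq:limit}
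\EX e^{-s\norm{S_m}^2}\to\EX e^{-sv}.
\end{equation}

By \eqref{eq:v}, this limit depends only on the covariance of $\xi$. Apply \eqref{eq:limit} to independent copies of $Z$, for which $S_m$ has the law of $Z$ for every $m$. This shows that $\EX e^{-sv}=\EX e^{-s\norm{Z}^2}$, and (F2) finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Given the assignments, the two groups are independent i.i.d.\ samples. Here and below it therefore suffices to treat nonrandom group sizes with $n_1/n\to\pi_1$. Indeed, that case implies that the conditional expectation of any bounded continuous function of the statistic converges in probability, and hence in mean.

The random function $t\mapsto e^{\ii tY(d)}-\varphi_d(t)$ is centered, is bounded by $2$, and has the two kernels in \eqref{eq:kernels}. These kernels determine the covariances of its real and imaginary parts, so it has the same covariance in $\mathcal H$ as $Z_d$. Lemma \ref{lem} gives
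\[
Q_{n,d}:=n_d\norm{\varphi_{n,d}-\varphi_d}^2\rightsquigarrow\norm{Z_d}^2,\qquad d=0,1.
\]
The variables $Q_{n,0}$ and $Q_{n,1}$ are independent, so \eqref{eq:square} yields
\[
NR_n=\frac{n_0}{n}Q_{n,1}-\frac{n_1}{n}Q_{n,0}\rightsquigarrow\pi_0\norm{Z_1}^2-\pi_1\norm{Z_0}^2 .
\]
This is the assertion. \qed

\subsection{Proofs of Corollary \ref{cor:null} and Proposition \ref{prop:printed}}\label{app:cor}

The quantity $\langle\varphi_d,\varphi_{n,d}\rangle$ is the mean of the bounded variables $a_d(Y_j)$ over group $d$, and its expectation is $\norm{\varphi_d}^2$. By (F1) and the independence of the groups,
\begin{equation}\label{eq:A}
\sqrt N(A_n-L_w)\rightsquigarrow\mathcal N(0,\sigma^2).
\end{equation}
By \eqref{eq:square}, $L_{n,w}-L_w=2(A_n-L_w)+R_n$, and $NR_n=O_P(1)$ by Theorem \ref{thm:main}. Hence $\sqrt N(L_{n,w}-L_w)\rightsquigarrow\mathcal N(0,4\sigma^2)$. The integral $\int\zeta_d(t)w(t)\,dt$ is centered normal, with variance $\Var a_d(Y(d))$ by Fubini's theorem. The right side of \eqref{eq:null} thus has law $\mathcal N(0,4\sigma^2)$, which proves the corollary.

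For the proposition, write
\[
N(L_{n,w}-A_n)=NR_n+N(A_n-L_w).
\]
If $\sigma=0$, each $a_d(Y(d))$ is almost surely constant, so $A_n=L_w$ almost surely. The two centerings then coincide, and the limit in \eqref{eq:null} is zero with or without the factor $2$. If $\sigma>0$, then $N|A_n-L_w|\to\infty$ in probability by \eqref{eq:A}, while $NR_n=O_P(1)$. Moreover, the printed null limit $\mathcal N(0,\sigma^2)$ differs from $\mathcal N(0,4\sigma^2)$. \qed

\subsection{Proof of Theorem \ref{thm:cov}}\label{app:cov}

Work first within one group, with units $1,\dots,m$, regression function $\mu$, errors $\varepsilon_j$ and residuals $\widehat\varepsilon_j$. The letter $C$ denotes constants that do not depend on $m$ or $t$. Put
\[
K_{jl}=K\Bigl(\frac{X_j-X_l}{h}\Bigr),\quad k_j=\sum_lK_{jl},\quad W_{jl}=\frac{K_{jl}}{k_j},\quad
b_j=\sum_lW_{jl}\{\mu(X_l)-\mu(X_j)\}.
\]
Then $\delta_j:=\varepsilon_j-\widehat\varepsilon_j=\sum_lW_{jl}\varepsilon_l+b_j$.

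\emph{The weights.} Given $X_j$, the variable $k_j-K(0)$ is a sum of $m-1$ bounded nonnegative i.i.d.\ terms. For $h\leq1/2$, their mean lies between $\frac12h\min f$ and $h\max f$. By Chernoff's inequality and a union bound, the event that $mh/C\leq k_j\leq Cmh$ for all $j$ has probability at least $1-2me^{-mh/C}\to1$. Work on this event, which depends only on the covariates. There $W_{jl}\leq C/(mh)$, $|b_j|\leq Ch$, and the column sums $c_l=\sum_jW_{jl}$ are at most $C$. Since the row sums equal one,
\begin{equation}\label{eq:B}
B:=\sum_jW_{jj}+\sum_{j,l}W_{jl}^2+\sum_jb_j^2\leq C(h^{-1}+mh^2)=o(\sqrt m).
\end{equation}

\emph{The sum of the residuals.} Let $\rho_j=k_j-mhf(X_j)$. Given $X_j$, its variance is $O(mh)$. Its conditional mean is $O(mh^2)$ if $X_j\in[h,1-h]$, and $O(mh)$ on the complementary event, which has probability $O(h)$. So, unconditionally, $\EX|\rho_j|\leq C(\sqrt{mh}+mh^2)$. Whenever $K_{jl}\neq0$ one has $|k_j-k_l|\leq|\rho_j|+|\rho_l|+Cmh^2$. Hence
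\[
\Gamma:=\sum_{j,l}K_{jl}\,|k_j^{-1}-k_l^{-1}|\leq\frac{C}{mh}\sum_j(|\rho_j|+mh^2)=O_P\bigl(\sqrt{m/h}+mh\bigr).
\]
The symmetry $K_{jl}=K_{lj}$ gives
\[
c_l-1=\sum_jK_{jl}(k_j^{-1}-k_l^{-1}),\qquad
\sum_jb_j=\frac12\sum_{j,l}K_{jl}(k_j^{-1}-k_l^{-1})\{\mu(X_l)-\mu(X_j)\}.
\]
Thus $\sum_l(c_l-1)^2\leq C\Gamma=o_P(m)$ and $|\sum_jb_j|\leq Ch\Gamma=o_P(\sqrt m)$. By Chebyshev's inequality given the covariates,
\begin{equation}\label{eq:sumres}
\sum_j\widehat\varepsilon_j=\sum_l(1-c_l)\varepsilon_l-\sum_jb_j=o_P(\sqrt m).
\end{equation}

\emph{Linearization.} Let $u_j(t)=e^{\ii t\varepsilon_j}-\varphi(t)$ and $\eta_j(t)=u_j(t)-\ii t\varphi(t)\varepsilon_j$. From $|e^{-\ii x}-1+\ii x|\leq x^2/2$,
\begin{equation}\label{eq:taylor}
\Bigl|\sum_j\{e^{\ii t\widehat\varepsilon_j}-\varphi(t)-\eta_j(t)\}\Bigr|
\leq|t|\Bigl|\sum_j\widehat\varepsilon_j\Bigr|+|t|\Bigl|\sum_ju_j(t)\delta_j\Bigr|+\frac{t^2}{2}\sum_j\delta_j^2 .
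\end{equation}
Given the covariates, $\sum_j\delta_j^2$ has mean at most $CB$. Also,
\[
\sum_ju_j\delta_j=\sum_jW_{jj}u_j\varepsilon_j+\sum_{j<l}(W_{jl}u_j\varepsilon_l+W_{lj}u_l\varepsilon_j)+\sum_jb_ju_j .
\]
The first sum has conditional mean square at most $CB^2$, by Minkowski's inequality. Each of the other two has orthogonal terms, and so has conditional mean square at most $CB$. These bounds are uniform in $t$, and $\int(t^2+t^4)w(t)\,dt<\infty$. By \eqref{eq:B} and \eqref{eq:sumres}, the right side of \eqref{eq:taylor} therefore has norm $o_P(\sqrt m)$.

\emph{The limit.} Applying this to both groups gives $\norm{\sqrt N(\widehat\varphi_1-\widehat\varphi_0)-T_n}=o_P(1)$, where
\[
T_n=\sqrt{n_0/n}\,S^{(1)}-\sqrt{n_1/n}\,S^{(0)},\qquad S^{(d)}=n_d^{-1/2}\sum_{j:D_j=d}\eta_j .
\]
The function $\Real T_n$ is even, $\Imag T_n$ is odd and $w$ is even. So $T_n'=\Real T_n+\Imag T_n$ has the same norm as $T_n$. Take $g$ and $v$ from the proof of Lemma \ref{lem}, with $\xi=\Real\eta+\Imag\eta$. Given $g$, fact (F1) and the independence of the groups show that $g\cdot T_n'\rightsquigarrow\mathcal N(0,\pi_0v+\pi_1v)=\mathcal N(0,v)$. As in \eqref{eq:linear} and \eqref{eq:limit},
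\[
\EX e^{-s\norm{T_n}^2}\to\EX e^{-sv}=\EX e^{-s\norm{Z^{\mathrm{cv}}}^2}.
\]
The theorem follows from (F2) and Slutsky's lemma. \qed

\end{document}
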